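\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{e}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}

\title{A Short Proof of Event-Triggered Consensus under Bounded Packet Losses and Small Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Garcia, Cao, and Casbeer on event-triggered consensus over unreliable networks. Single integrators communicate over a directed graph with a spanning tree. Each knows the initial states of its neighbors and afterwards holds their newest delivered samples. An agent broadcasts when a timer expires or when its error meets a threshold that decays exponentially, more slowly than the ideal consensus dynamics. Each link may lose a bounded number of consecutive packets and may delay the others up to an explicit limit. The theorem asserts consensus and a positive lower bound on the inter-event times. We obtain both the delay limit and the inter-event bound from one linear inequality, which limits how fast an error can approach an exponential threshold. Each is then a distance divided by a speed, and $\ln(1+y)$ in the original formulas improves to $y$, the inter-event bound being necessarily capped by the timer.
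\end{abstract}

\section{Introduction}
Consensus protocols bring a group of agents to a common state using only exchanges between neighbors \cite{Olfati04}, \cite{Ren05}. On a digital network these exchanges take place at isolated instants. Event-triggered control \cite{Tabuada07} lets each agent choose those instants from its own measurements; its use for consensus is developed in \cite{Dimarogonas12} and surveyed in \cite{Nowzari19}.

Exponentially decaying thresholds were used for single integrators in \cite{Seyboth13}, and on directed graphs in \cite{Yi14}. The authors of \cite{Garcia15a} treated linear agents with a constant delay. For the stabilization of coupled subsystems, delays and packet losses were studied in \cite{WangLemmon11} and \cite{Guinaldo14}, and losses that differ between receivers in \cite{Wang10}. Garcia, Cao, and Casbeer \cite[Theorem~1]{Garcia15} established consensus of single integrators when both losses and delays differ between receivers, with formulas for an admissible delay $d$ and a minimum inter-event time $\tau$. Their proof passes to coordinates relative to a root agent and splits the error at a receiver into a loss part, whose bound involves $\tau$, and a delay part. It then finds $\tau$ and $d$ by relaxing and solving two inequalities that mix exponentials of different rates. The same method is used in \cite{Garcia15a}.

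In the present paper we prove that theorem by following the \emph{margin} between an error and its threshold. A margin is used up because the agent moves and because the threshold shrinks. The main observation is that the denominator in the formulas of \cite{Garcia15} is, up to the decay of the threshold, a bound on the distance that the agent has left to travel. This bound cannot increase, and a fixed multiple of it dominates both effects together. The resulting linear inequality gives $d$ at the receiver and $\tau$ at the sender. No reduced system or auxiliary delay error is needed, no exponential inequality has to be solved, and no constant has to depend on $\tau$.

The other ingredients are known. We use variation of constants as in \cite{Seyboth13}, \cite{Garcia15}, add thresholds over lost packets as in \cite{WangLemmon11}, \cite{Garcia15}, and close the estimates by the usual first-crossing argument. A linear comparison between an agent's speed and a decaying threshold appears, for perfect channels, in \cite[Theorem~2 and Remark~2]{Yi14}.

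The proof covers every graph with a directed spanning tree and every value of the design parameter $\gamma_d$, so delays may exceed inter-event times. The constants of \cite{Garcia15} are specified there for a root without neighbors, and in that case they can be used unchanged; for other graphs we specify the one constant that is missing. We also make explicit three things left tacit in \cite{Garcia15}: the initial samples are known, old samples do not overwrite newer ones, and no inter-event time can exceed the timer.

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:main} states and proves the theorem and then deduces the original statement. Section~\ref{sec:ex} evaluates the bounds on an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\textit{Notation}. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $1_N$ for the vector of $N$ ones, and $\E$ for the exponential. An $N\times N$ matrix $A$ acts on stacked vectors $z=(z_1,\ldots,z_N)$, $z_i\in\mathbb{R}^n$, as $A\otimes I_n$.

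\subsection{Graph Theory}
The agents $1,\ldots,N$, with $N\geq2$, are the vertices of a directed graph without loops. An edge $(j,i)$ carries information from $j$ to $i$, and $j$ is then called a neighbor of $i$. Agent $i$ has neighbor set $\mathcal{N}_i$, of size $N_i$, and $\bar N=\max_iN_i$. The Laplacian is defined by $(\Lap z)_i=\sum_{j\in\mathcal{N}_i}(z_i-z_j)$.

The graph has a directed spanning tree with root $r$ if every agent can be reached from $r$ along a directed path. In that case only $r$ can be without neighbors. Moreover, zero is an algebraically simple eigenvalue of $\Lap$, with eigenvector $1_N$, and the other eigenvalues $\lambda_2,\ldots,\lambda_N$ have positive real parts \cite{Ren05}. This is the only result that the proof takes from the literature.

\subsection{Problem Statement}
Agent $i$ has state $x_i\in\mathbb{R}^n$ and broadcasts it at the event times $0=t^i_0<t^i_1<\cdots$. Let $x_{ji}(t)$ be the sample of $x_j$ that agent $i$ holds at time $t$. The dynamics are
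\begin{align}
\dot x_i(t)=u_i(t)=-\sum_{j\in\mathcal{N}_i}\big(x_i(t^i_k)-x_{ji}(t)\big),\qquad t\in[t^i_k,t^i_{k+1}). \label{eq:agents}
\end{align}
Given $\beta,\lambda,\bar\delta>0$, the events are generated by
\begin{align}
t^i_{k+1}=\min\big\{t>t^i_k:\ \|x_i(t)-x_i(t^i_k)\|=\beta\E^{-\lambda t}\ \text{ or }\ t=t^i_k+\bar\delta\big\}. \label{eq:trigger}
\end{align}
Each edge $(i,j)$ behaves as follows.
\begin{enumerate}
\item The initial sample is available: $x_{ij}(0)=x_i(0)$.
\item Later packets may be lost, but at most $\rho-1$ in a row, where $\rho\geq1$ is an integer.
\item The other packets arrive after a delay, and $x_{ij}(t)$ is the newest sample that has arrived by time $t$ (see also Remark~2).
\end{enumerate}
Losses and delays may vary from packet to packet and from edge to edge. There are no acknowledgments.

The error at the sender is $e_i(t)=x_i(t^i_k)-x_i(t)$ for $t\in[t^i_k,t^i_{k+1})$, and the error at receiver $j$ is $e_{ij}(t)=x_{ij}(t)-x_i(t)$. Both are right-continuous, and $\|e_i(t)\|\leq\beta\E^{-\lambda t}$ by \eqref{eq:trigger}. In these terms \eqref{eq:agents} reads
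\begin{align}
\dot x=u=-\Lap x+\xi,\qquad \xi_i=\sum_{j\in\mathcal{N}_i}(e_{ji}-e_i). \label{eq:overall}
\end{align}
The inputs change only at events and arrivals, and each event causes finitely many arrivals. The solution is therefore piecewise linear on a maximal interval $[0,T_*)$, and $T_*$ is finite only if the events of some agent accumulate there, which is Zeno behavior.

\section{Decentralized event-triggered consensus}\label{sec:main}
Suppose that the graph has a directed spanning tree with root $r$. Let $Z$ be the space of stacked vectors $z$ such that $z_i=0$ whenever $N_i=0$. Fix $\hat\lambda>0$ and $C\geq\hat\lambda^2/\bar N$ such that
\begin{align}
\|\Lap\E^{-\Lap t}z\|\leq C\E^{-\hat\lambda t}\|z\|,\qquad t\geq0,\ z\in Z. \label{eq:decay}
\end{align}
Any positive $\hat\lambda<\min_{i\geq2}\operatorname{Re}\lambda_i$ will do when $C$ is large, because $\Lap\E^{-\Lap t}z=\E^{-\Lap t}\Lap z$ and the restriction of $\Lap$ to its range has eigenvalues $\lambda_2,\ldots,\lambda_N$.

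Let $0<\lambda<\hat\lambda$. Choose any allowances for losses and for delays with
\begin{align}
\gamma_l\geq\beta\sum_{\mu=0}^{\rho-1}\E^{\mu\lambda\bar\delta},\qquad \gamma_d>0, \label{eq:gamma}
\end{align}
and put $\gamma=\gamma_l+\gamma_d$. Following \cite{Garcia15}, define
\begin{align*}
\eta_0&=\|x(0)-1_N\otimes x_r(0)\|, &
\Gamma&=\bar N\sqrt N\beta+\gamma\Big(\sum_iN_i^2\Big)^{1/2},\\
H_1&=C\eta_0-\frac{C\Gamma}{\hat\lambda-\lambda}, &
H_{2,i}&=N_i(\beta+\gamma)+\frac{C\Gamma}{\hat\lambda-\lambda},
\end{align*}
and
\begin{align*}
M_i(t)=\frac{H_{2,i}}{\lambda}+\frac{H_1}{\hat\lambda}\E^{(\lambda-\hat\lambda)t}.
\end{align*}
Since $H_{2,i}>0$, $H_1\geq-H_{2,i}$, and $\lambda<\hat\lambda$, the function $M_i$ is positive and bounded on $[0,\infty)$.

\begin{theorem}\label{th:main}
Let the agents \eqref{eq:agents}, \eqref{eq:trigger} communicate over a graph with a directed spanning tree whose edges satisfy 1)--3), with $0<\lambda<\hat\lambda$ and the constants above. Suppose that every packet sent by an agent $i$ at a time $s$ is, on each edge, either lost or delayed by at most
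\begin{align}
d_i(s)=\frac{\gamma_d}{\hat\lambda M_i(s)}. \label{eq:d}
\end{align}
Then there is no Zeno behavior, and for all $i$ and $k$
\begin{align}
t^i_{k+1}-t^i_k\geq\min\{\bar\delta,\tau_i(t^i_k)\},\qquad \tau_i(s)=\frac{\beta}{\hat\lambda M_i(s)}. \label{eq:tau}
\end{align}
Both $d_i$ and $\tau_i$ are bounded below by positive constants. Furthermore, the agents reach consensus: there is an $x^*\in\mathbb{R}^n$ such that $\|x_i(t)-x^*\|\leq M_i(t)\E^{-\lambda t}$ for all $i$ and all $t\geq0$.
\end{theorem}

\textit{Proof}. Let $T$ be the first time in $[0,T_*)$ at which $\|e_{ij}(T)\|\geq\gamma\E^{-\lambda T}$ on some edge. If such times exist, there is a first one by right-continuity; otherwise put $T=T_*$.

\textit{Speed of the agents:} For $t<T$ we have $\|\xi_i(t)\|\leq N_i(\beta+\gamma)\E^{-\lambda t}$, hence $\|\xi(t)\|\leq\Gamma\E^{-\lambda t}$. By \eqref{eq:overall} and $\Lap1_N=0$,
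\begin{align*}
\Lap x(t)=\Lap\E^{-\Lap t}\big(x(0)-1_N\otimes x_r(0)\big)+\int_0^t\Lap\E^{-\Lap(t-s)}\xi(s)\,ds .
\end{align*}
The vectors $x(0)-1_N\otimes x_r(0)$ and $\xi(s)$ lie in $Z$. Thus \eqref{eq:decay} and $\|u_i\|\leq\|\Lap x\|+\|\xi_i\|$ give, for $t<T$,
\begin{align}
\|u_i(t)\|&\leq C\eta_0\E^{-\hat\lambda t}+C\Gamma\,\frac{\E^{-\lambda t}-\E^{-\hat\lambda t}}{\hat\lambda-\lambda}+N_i(\beta+\gamma)\E^{-\lambda t}\nonumber\\
&=H_1\E^{-\hat\lambda t}+H_{2,i}\E^{-\lambda t}=:v_i(t). \label{eq:speed}
\end{align}

\textit{The margin:} Put $R_i(t)=\hat\lambda\int_t^\infty v_i=\hat\lambda M_i(t)\E^{-\lambda t}$. This function is nonincreasing because $v_i\geq0$. Also, since $(\hat\lambda-\lambda)H_{2,i}\geq C\Gamma\geq C\bar N\gamma\geq\lambda^2\gamma$,
\begin{align*}
R_i(t)-v_i(t)=\frac{\hat\lambda-\lambda}{\lambda}H_{2,i}\E^{-\lambda t}\geq\lambda\gamma\E^{-\lambda t}.
\end{align*}
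For a sample $x_i(t^i_k)$ and a level $0<c\leq\gamma$, define the margin
\begin{align*}
m(t)=c\,\E^{-\lambda t}-\|x_i(t)-x_i(t^i_k)\|.
\end{align*}
It is continuous, and before $T$ it falls at a rate of at most $\lambda\gamma\E^{-\lambda t}+v_i(t)\leq R_i(t)$. Therefore
\begin{align}
t-s\geq\frac{m(s)-m(t)}{R_i(s)},\qquad 0\leq s\leq t\leq T,\ \ t<T_*. \label{eq:margin}
\end{align}

\textit{Packet losses and delays:} Suppose that $T<T_*$. Let $(i,j)$ be an edge as in the definition of $T$, and let $x_i(t^i_k)$ be the sample that $j$ holds at time $T$. If all packets sent by $i$ in $(t^i_k,T]$ are lost on this edge, put $s=T$. Otherwise let $s$ be the sending time of the first one that is not lost; it has not arrived by time $T$. In both cases $T-s<d_i(s)$.

All packets sent in $(t^i_k,s)$ are lost, so the events of agent $i$ cut $[t^i_k,s]$ into at most $\rho$ pieces. By \eqref{eq:trigger}, each piece has length at most $\bar\delta$, and $x_i$ changes by at most $\beta\E^{-\lambda\sigma}$ across a piece that ends at time $\sigma$. Summing backward from $s$,
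\begin{align*}
\|x_i(s)-x_i(t^i_k)\|\leq\sum_{\mu=0}^{\rho-1}\beta\E^{-\lambda(s-\mu\bar\delta)}\leq\gamma_l\E^{-\lambda s}.
\end{align*}
At the level $c=\gamma$ we thus have $m(s)\geq\gamma_d\E^{-\lambda s}$ and $m(T)\leq0$. Now \eqref{eq:margin} gives $T-s\geq d_i(s)$, a contradiction. Hence $T=T_*$.

\textit{Inter-event times:} Take $c=\beta$, so that $m(t^i_k)=\beta\E^{-\lambda t^i_k}$. Either $t^i_{k+1}=t^i_k+\bar\delta$ or $m(t^i_{k+1})=0$, and in the second case \eqref{eq:margin} gives $t^i_{k+1}-t^i_k\geq\tau_i(t^i_k)$. This proves \eqref{eq:tau}. Since $M_i$ is bounded, $\tau_i$ and $d_i$ have positive lower bounds. The events cannot accumulate, so $T=T_*=\infty$.

\textit{Convergence:} The bound \eqref{eq:speed} now holds for all $t$. Hence $x_i(t)$ has a limit and lies within $\int_t^\infty v_i=M_i(t)\E^{-\lambda t}$ of it. Finally $\Lap x=\xi-u\to0$, and the kernel of $\Lap$ is spanned by $1_N$, so the limits coincide. $\square$

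\textit{Remark 1 (the original statement)}. Theorem~1 of \cite{Garcia15} is stated for some $\gamma_d>0$, with
\begin{align*}
d=\frac1{\hat\lambda}\ln\Big(1+\frac{\gamma_d}{M_i(s)}\Big),\qquad
\tau=\frac1{\hat\lambda}\ln\Big(1+\frac{\beta}{M_i(t^i_k)}\Big).
\end{align*}
Here $s$, written $t_{k_i+\rho}$ there, is the sending time of the delayed packet. As $\ln(1+y)\leq y$, Theorem~\ref{th:main} admits these delays and gives this inter-event bound. The minimum with $\bar\delta$ is forced by \eqref{eq:trigger}, and it costs nothing when $\tau\leq\bar\delta$, as \cite{Garcia15} tacitly assumes. It remains to check that the constants of \cite{Garcia15} are among those allowed here.

The loss allowance there is $\gamma_l=\beta\sum_{\mu=1}^{\rho}\E^{\lambda(\rho\bar\delta-\mu\tau)}$. It satisfies \eqref{eq:gamma} term by term because $\tau\leq\bar\delta$.

In place of $C$, \cite{Garcia15} has $\|\Lap_r\|\hat\beta$. Here the root has no neighbors, $\Lap_r$ is $\Lap$ with the row and column of the root deleted, and $\|\E^{-\Lap_rt}\|\leq\hat\beta\E^{-\hat\lambda t}$. In this case $\Lap$ acts on $Z$ as $\Lap_r$, which gives \eqref{eq:decay}. The eigenvalues of $\Lap_r$ have real parts at least $\hat\lambda$, so
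\begin{align*}
\hat\lambda\leq\frac{\operatorname{tr}\Lap_r}{N-1}\leq\bar N\leq\|\Lap_r\|.
\end{align*}
Together with $\hat\beta\geq1$ this gives $C\geq\hat\lambda^2/\bar N$.

When the root has neighbors, \cite{Garcia15} does not work out the constants. For strongly connected graphs it introduces the matrix $\Lap_s$ induced by $\Lap$ modulo $1_N$. This matrix is similar to the restriction of $\Lap$ to its range. Hence every decay rate $\hat\lambda$ of $\E^{-\Lap_st}$ is allowed in \eqref{eq:decay}, and the formulas hold once $\hat\beta$, that is $C$, is taken large enough.

\textit{Remark 2 (packet order)}. The rule of keeping the newest sample matters only if one packet overtakes another. Since $R_i(s)\geq\lambda\gamma\E^{-\lambda s}$, we have $d_i(s)\leq\gamma_d/(\lambda\gamma)$. If $\gamma_d<\beta\min\{1,\lambda\bar\delta\}$, it follows that $d_i(s)<\min\{\bar\delta,\tau_i(s)\}$, so each delivered packet arrives before the next one is sent. For such $\gamma_d$ the theorem also holds for receivers that store whatever arrives. Thus the assertion of \cite{Garcia15} for some $\gamma_d>0$ holds under either convention.

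\section{Example}\label{sec:ex}
Consider four agents on a directed cycle. The Laplacian is normal, with eigenvalues $0$, $2$, and $1\pm\sqrt{-1}$, so we may take $\hat\lambda=1$ and $C=2$. Let $\beta=1$, $\lambda=1/2$, $\bar\delta=2\ln2$, and $\rho=2$. Then \eqref{eq:gamma} allows $\gamma_l=3$. With $\gamma_d=2$ we find $\Gamma=12$, $H_{2,i}=54$, and $H_1=2\eta_0-48$. If $\eta_0\leq24$, then $M_i(t)\leq108$ for all $t$. Each edge may therefore lose every second packet and delay the others by up to $1/54$. The events of each agent remain at least $1/108$ apart, and $\|x_i(t)-x^*\|\leq108\,\E^{-t/2}$.

\section{Conclusions}\label{sec:con}
This paper derived the consensus theorem of \cite{Garcia15} from a speed estimate and the margin inequality \eqref{eq:margin}. A sender starts with the margin $\beta\E^{-\lambda s}$, and a receiver still has the margin $\gamma_d\E^{-\lambda s}$ after the longest allowed run of losses. Dividing these two margins by the same speed $R_i(s)$ gives the time between threshold events and the admissible delay. Like the original bounds, these are sufficient conditions, and we do not claim that they are optimal.

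\end{document}
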